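# The Price of Disorder for Error-Free Near-Duplicate Detection and Small-World Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifshits and Zhang showed that, in a dataset of $n$ objects with disorder constant $D$, all near-duplicates can be found without error after $O(D^7n\log^2 n)$ preprocessing. They also gave a graph of out-degree $O(D^4\log n)$ on which greedy routing finds exact nearest neighbors. We study how far these bounds can be lowered when $D$ is known.

Suppose there are at most $m$ near-duplicate pairs. We prove that algorithms which may toss coins but never err need $\min\{n^2,\ D^2n+Dm\}$ oracle calls, and that this many suffice in expectation, up to a factor $O(\log^3 n)$. This upper bound counts oracle calls only. Deterministically we obtain running time $O(D^3n\log n+D^2m)$, and we show that the existence of a near-duplicate can be decided in subquadratic time exactly when $D=o(\sqrt n)$.

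For greedy routing to queries outside the dataset, out-degree $O(D^2\log D\log n)$ always suffices. For every large $D$ we construct arbitrarily large datasets in which every vertex needs out-degree of this order.

## 1 Introduction

**The setting.** In the combinatorial framework of Goyal, Lifshits and Schütze [6], an algorithm sees a dataset only through comparisons. It is promised that similarity ranks obey the triangle inequality up to a factor $D$. Lifshits and Zhang [7] proved that this is enough to find all near-duplicates in near-linear time plus time proportional to the output. Unlike hashing, their method never misses a pair. They also used the promise to build a *visibility graph*, on which greedy routing never gets stuck.

Both results lose high powers of $D$. Since $D$ is exponential in the dimension even for grids, these powers decide where the methods apply. The bound $D^7n\log^2n$, for instance, exceeds the cost of brute force before $D$ reaches $n^{1/7}$.

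**Results.** We call an algorithm *error-free* if its output is correct for every outcome of its coins. Deterministic algorithms are a special case.

*Error-free discovery of near-duplicates.* For $D\ge32$, listing up to $m$ pairs requires $\Omega(\min\{n^2,D^2n+Dm\})$ oracle calls (Theorem 3.1). We give an error-free algorithm making $O(D^2n\log^3n+Dm\log n)$ calls in expectation (Theorem 4.1). This determines the exponent of $D$ in both terms. One step of the algorithm is an exhaustive search that makes no calls, so we claim no polynomial bound on its running time.

*The subquadratic threshold.* We give deterministic running times $O(D^3n\log n+D^2m)$ and $O(Dn^{3/2}+D^2m)$. Deciding deterministically whether any near-duplicate exists takes $o(n^2)$ time if and only if $D=o(\sqrt n)$ (Theorem 4.2). For large $n$, we leave the deterministic exponent of $D$ between 2 and 3.

*Small world design.* The worst-case out-degree needed for exact greedy search is $\Theta(D^2\log D\log n)$ (Theorems 5.1 and 5.2). The upper bound holds for all datasets, with at most $\lceil\log_2n\rceil$ moves. The lower bound holds for large $D$ and $n=\lfloor D/64\rfloor^h$ with $h\ge12$. It allows any number of moves, and it uses queries outside the dataset.

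**Technical contribution.** The obvious way to hide a pair is inside a cluster whose pairs were never examined. Probing the edges of an expander defeats this. Our lower bound instead hides a *bipartite* graph between two clusters. Two hidden steps then lead back to the starting cluster, which is all that the disorder inequality asks for.

For the upper bound, the difficulty is to prove cheaply that a random pivot is close to a given point. Our algorithm never tries to. It keeps lists that may miss an eighth of each ball, and it repairs their errors at every scale. Pivots only remove entries, by a rule that is valid whichever pivots are drawn.

### 1.1 Comparisons with related work

**Near-duplicates.** The previous error-free bound is that of [7]. Tschopp, Diggavi, Delgosha and Mohajer [9, 10] build a search structure with $D^3n\,\mathrm{polylog}\,n$ comparisons, allowing a small failure probability. They also prove a lower bound with a $D^2$ term for one error-free query. That bound does not imply a bound for $n$ objects that must satisfy the disorder inequalities together. Bhore et al. [2] prove a query lower bound for closest pairs in doubling metrics, a class incomparable with ours [7].

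Our repair step resembles the friend-of-a-friend heuristic [5], whose limits are studied in [1]. Its cost analysis uses random sampling in the style of Clarkson [3]. The deterministic algorithm reuses the nets of [7] with a different spacing. Growing a ball until it contains all near-duplicates is also an idea from [7].

**Small world design.** Diwan et al. [4] use the view of out-neighborhoods as hitting sets, for targets inside the dataset. Lu and Tao [8] use tree metrics to show that approximate greedy search needs edges at every scale. Neither work bounds the degree in terms of $D$.

## 2 The Combinatorial Framework

A dataset $S$ of $n\ge2$ points has a symmetric similarity function. Ties are broken by a fixed order on unordered pairs. Let $\mathrm{rank}_x(y)$ be the position of $y$ in the list of $x$, with $\mathrm{rank}_x(x)=0$. Put
$$B(x,r)=\{y:\mathrm{rank}_x(y)<r\},\qquad \rho(x,y)=\min\{\mathrm{rank}_x(y),\mathrm{rank}_y(x)\}.$$
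The four disorder inequalities of [7] are together equivalent to
$$\mathrm{rank}_x(y)\le D\,(\rho(x,z)+\rho(z,y))\quad\text{for all }x,y,z.\tag{2.1}$$
Algorithms are given an integer $D\ge2$ satisfying (2.1). We write $K=2D$.

An oracle call asks either which of $y,y'$ is closer to $x$, or whether the similarity of $x,y$ exceeds a fixed threshold. Pairs above the threshold are *near-duplicates*. The near-duplicates of $x$ therefore come first in its list. By linear-time selection, any prescribed number of members of $Y$ closest to $x$ can be found with $O(|Y|)$ calls.

**Lemma 2.1.** *(Two steps) If $\rho(x,z)<r$ and $\rho(z,y)<r$, then $\mathrm{rank}_x(y)<Kr$. In particular, this holds for any two members of $B(z,r)$.*

This is immediate from (2.1). To build an *$r$-net*, choose centers one at a time, each outside the $r$-balls of the earlier centers, until these balls cover $S$.

**Lemma 2.2.** *(Packing, as in [7]) The balls of radius $\max\{1,\lfloor r/K\rfloor\}$ around the centers of an $r$-net are disjoint.*

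*Proof.* Radius 1 is trivial. Otherwise, by Lemma 2.1, a common point would put the later center in the $r$-ball of the earlier one. ∎

We describe examples by symmetric distances, with smaller values meaning higher similarity. An increasing map into $[1,2]$ turns each example into a metric space.

## 3 Lower Bounds for Near-Duplicates

**Lemma 3.1.** *(Blocks) Let $D\ge10$. Split $S$ into consecutively numbered blocks with sizes in $[b,2b]$. Suppose distances inside blocks are at most 5, and points in blocks $i\ne j$ are at distance $5+|i-j|$. Put $t=\max\{\rho(x,z),\rho(z,y)\}$. Then (2.1) can fail only if $x,y,z$ lie in one block and $t<2b/D$.*

*Proof.* Inside a block all ranks are below $2b$. For other triples, let $j\ge1$ be the larger difference of block numbers in the pairs $(x,z)$ and $(z,y)$. Then $t\ge jb$, whereas $\mathrm{rank}_x(y)<(4j+1)2b\le10jb$. ∎

**Theorem 3.1.** *(Lower bound) Let $D\ge32$, $n\ge8$ and $m\ge1$. Consider an error-free algorithm for $n$-point datasets with disorder constant at most $D$ and at most $m$ near-duplicate pairs. On some such dataset, every terminating run makes*
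$$\Omega(\min\{n^2,\ D^2n+Dm\})$$
*calls. The bound $\Omega(\min\{n^2,D^2n\})$ holds even for distinguishing no pair from one pair.*

*Proof.* A comparison *touches* the two pairs it compares, and a threshold test touches one pair. Changing distances on pairs untouched by a run leaves that run possible. So such a change cannot produce a valid input with a different answer.

**The first term.** Let $h=\lfloor\min\{D/16,\sqrt{n/2}\}\rfloor\ge2$ and $b=2h^2$. Form $\lfloor n/b\rfloor$ blocks as in Lemma 3.1, each with $h$ *groups*. A group has $h$ *core* points and $h$ *loose* points. Add the leftover points to one block as core points, at most $2h$ per group. Inside a block use these distances.

| Pair | Distance |
|---|---|
| Two core points of one group | 2 |
| A core point and a loose point of one group | 3 |
| Two loose points of one group | 4 |
| Points of different groups | 5 |

Near-duplicates are pairs at distance below 1, so there are none.

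Fix a run and two groups in one block. We claim that the run touches more than half of the $h^2$ pairs between their loose points.

Suppose not. The untouched pairs form a bipartite graph with $2h$ vertices and at least $h^2/2$ edges. Repeatedly delete vertices of degree below $h/4$. This removes fewer than $h^2/2$ edges, so it leaves a nonempty subgraph of minimum degree at least $h/4$. Call its vertex set $Z$ and its edges *hidden*. Give one hidden edge distance $1/2$, and give the others distance 1. There is now exactly one near-duplicate pair.

We check (2.1) for $x\ne y$, so that $t\ge1$. By Lemma 3.1 we may assume $t<2b/D\le h/4$. In the list of a point of $Z$, all positive ranks below $h/4$ belong to its hidden neighbors. In the list of any other point, they belong to core points of its group, which lie outside $Z$. Hence each of the pairs $(x,z)$ and $(z,y)$ is one of the following:

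- a repeated point;
- a hidden edge;
- two points of one group, both outside $Z$.

If $z\notin Z$, all three points lie in one group. If $z\in Z$, each nontrivial step is a hidden edge. Since the hidden graph is bipartite, $x$ and $y$ then lie in one group or are hidden neighbors. In all cases $\mathrm{rank}_x(y)<4h+h\le Dt$.

The same check with $Z=\emptyset$ covers the original dataset. Both inputs are therefore valid, and the claim follows. The run touches at least
$$\lfloor n/b\rfloor\binom h2\frac{h^2}2\ge\frac{nh^2}{32}=\Omega(\min\{n^2,D^2n\})$$
pairs.

**The second term.** We may assume $m>Dn$ and $n>D^2$, since otherwise the first bound suffices. Let
$$g=\lfloor D/2\rfloor,\qquad k=\lfloor\min\{m/(2n),\,n/g\}\rfloor,\qquad b=gk.$$
Form $\lfloor n/b\rfloor$ blocks of $g$ groups, with group sizes in $[k,2k]$. Number the points of each group, and give points $i,j$ distance $|i-j|/(2k)$. Points in different groups of a block have distance 2. Near-duplicates are now pairs at distance below $3/2$. There are fewer than $nk\le m/2$ of them.

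Lowering one distance from 2 to 1 adds a near-duplicate pair. Before and after this change, Lemma 3.1 leaves only the case $t<k$. Then all three points lie in one group, where ranks lie between $|i-j|$ and $2|i-j|$, so (2.1) holds. Thus all pairs at distance 2 must be touched. Their number is at least $n(g-1)k/2=\Omega(\min\{n^2,Dm\})$. ∎

The proof also applies if the oracle reveals the numerical distance of every touched pair.

## 4 Detecting Near-Duplicates without Error

Let $N$ be the least power of two that is at least $n$, and let $L=\lceil320\ln n\rceil$. In Sections 4.1–4.3, $r$ is a power of two with $2\le r\le N$.

### 4.1 Data Structures

An *$r$-sketch* assigns a set $C(v)\subseteq S$ to each point, so that
$$|B(x,r)\setminus C(v)|\le r/8\qquad\text{whenever }v\in B(x,r).\tag{4.1}$$
Its size is $\|C\|=\sum_v|C(v)|$. We will construct an $r$-sketch $C_r$ for every $r$, starting from $C_N(v)=S$.

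To turn a $2r$-sketch $C$ into an $r$-sketch, we keep a *rejection set* $F(v)$ for each $v$, initially empty. It always satisfies
$$a\in F(v)\ \Longrightarrow\ \mathrm{rank}_a(v)\ge K^2r.\tag{4.2}$$
A triple $(v,w,u)$ is *live* if

- $w\in C(v)\cap C(u)$, and
- no $a\in F(v)$ with $w\in C(a)$ has $\mathrm{rank}_w(a)\le\mathrm{rank}_w(u)$.

An ordered pair $(v,u)$ is *popular* if $(v,w,u)$ is live for at least $r/32$ points $w$. As the rejection sets grow, pairs can only cease to be popular. The algorithm learns only part of this relation.

Each point $w$ also keeps a list of pivots sorted by closeness to $w$, initially empty.

### 4.2 Algorithms

**Refining a sketch.** The input is a $2r$-sketch $C$, where $r\le N/2$.

1. For $\alpha=1/N,\,2/N,\,4/N,\dots,\min\{1,256/r\}$, perform one round:
   - Make each point a pivot independently with probability $\alpha$.
   - Insert each pivot $a$ into the sorted list of every $w\in C(a)$.
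   - For each pivot $a$, form $Q(a)=\{v:(v,a)\text{ is popular}\}$. The sorted lists determine this set without further calls.
   - For each pivot $a$, select the $K^2r$ members of $Q(a)$ closest to $a$, or all members if there are fewer. At the end of the round, add $a$ to $F(v)$ for every other $v\in Q(a)$.

2. Let $\beta=\min\{1,L/r\}$. For each $u$, form $T(u)$ by keeping each member of $C(u)$ independently with probability $\beta$. Repeat this step until the following property holds. It is checked exhaustively, without the oracle.

   $(*)$ For every $A\subseteq S$ with $|A|\le r$, at most $r/8$ points $u$ satisfy both $|A\cap C(u)|\ge r/2$ and $|A\cap T(u)|<\beta r/4$.

3. For each $u$ and each $w\in T(u)$, locate $u$ in the sorted list of $w$. Output
$$C'(v)=\{u:\ (v,w,u)\text{ is live for at least }\beta r/4\text{ points }w\in T(u)\}.$$

Step 1 clearly preserves (4.2).

**Listing the near-duplicates.** Compute $C_N,C_{N/2},\dots,C_2$. Initially every point $x$ is *active* and knows $B(x,1)=\{x\}$. For $r=2,4,\dots,N$:

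1. Sample $W\subseteq S$ at rate $\min\{1,L/r\}$. Repeat until $W$ meets every set $B(x,r/2)\cap C_r(y)$ of size at least $r/4$, for active $x$ and arbitrary $y$. These sets are already known.
2. For each $w\in W$, let $\Lambda(w)$ consist of the $Kr$ points of $\{y:w\in C_r(y)\}$ closest to $w$, or all of them if there are fewer.
3. Each active $x$ selects its $r$ closest points from the union of the sets $\Lambda(w)$ with $w\in W\cap B(x,r/2)$, and records them as $B(x,r)$.
4. Each active $x$ tests the other points of this ball against the threshold and reports its near-duplicates. It stays active only if every test is positive.

### 4.3 Analysis

**Lemma 4.1.** *(Correctness of refinement) For every outcome of the coins, $C'$ is an $r$-sketch.*

*Proof.* Fix $B=B(x,r)$ and $v\in B$. Since $r<n$, we have $|B|=r$.

First we show that $(v,w,u)$ is live whenever $u,w\in B$ and $w\in C(v)\cap C(u)$. Lemma 2.1 gives $\mathrm{rank}_w(u)<Kr$ and $\mathrm{rank}_w(v)<Kr$. If $\mathrm{rank}_w(a)\le\mathrm{rank}_w(u)$, a second application gives $\mathrm{rank}_a(v)<K^2r$. By (4.2), $a\notin F(v)$.

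Let $A=B\cap C(v)$. Because $C$ is a $2r$-sketch, each set $C(u)$ with $u\in B$ misses at most $r/4$ points of $B$. Hence $|A\cap C(u)|\ge r/2$ for all $u\in B$. By $(*)$, all but $r/8$ of these points have $|A\cap T(u)|\ge\beta r/4$. Every $w\in A\cap T(u)$ gives a live triple, so these points belong to $C'(v)$. ∎

**Lemma 4.2.** *(Cost of refinement) Given $C$:*

1. *$\mathbb E\|C'\|\le K^2nr+\|C\|/8+1$.*
2. *The expected number of calls is $O(K^2n+(\|C\|/r)\log^2n)$.*

*Proof.* Condition on the state at the start of a round with rate $\alpha$. Call a popular pair $(v,u)$ a *front pair* if $v$ is among the $K^2r$ points closest to $u$ in $\{v':(v',u)\text{ is popular}\}$. Call the other popular pairs *back pairs*. There are at most $K^2nr$ front pairs.

Fix $v$ and $w\in C(v)$. List, in the order of $w$, all $u$ such that $(v,w,u)$ is live and $(v,u)$ is a back pair. The first pivot in this list enters $F(v)$. Its own triple and all later ones then cease to be live. The expected number of surviving triples in the list is thus at most $\sum_{i\ge1}(1-\alpha)^i=(1-\alpha)/\alpha$.

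There are $\|C\|$ choices of $(v,w)$. A back pair needs $r/32$ surviving triples to remain popular. So the number $M_\alpha$ of popular pairs after the round satisfies
$$\mathbb EM_\alpha\le K^2nr+\frac{32(1-\alpha)}{\alpha r}\,\|C\|.\tag{4.3}$$
After the last round, this is at most $K^2nr+\|C\|/8$.

Next we show that a trial in Step 2 succeeds with probability at least $1/2$. This is trivial if $\beta=1$. Otherwise fix $A$. By the Chernoff bound, a point $u$ with $|A\cap C(u)|\ge r/2$ has $|A\cap T(u)|<L/4$ with probability at most $e^{-L/16}\le n^{-20}$. These events are independent for different $u$. Put $t=\lceil r/8\rceil$. A union bound over $A$ and over $t$ failing points gives failure probability at most
$$n^{2r}\,n^t\,n^{-20t}\le n^{-3t}\le1/2.$$
Conditioning on success therefore at most doubles any probability or nonnegative expectation.

*Part 1.* If $\beta=1$, an unpopular pair never enters $C'$. Otherwise it needs $L/4$ sampled live triples, while their mean is below $L/32$. By the Chernoff bound this has probability at most $2^{-L/4}$ before conditioning. The expected number of unpopular pairs in $C'$ is thus at most $2n^2\,2^{-L/4}\le1$.

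*Part 2.* The rates in Step 1 sum to $O(1/r)$, so insertions by binary search cost $O((\|C\|/r)\log n)$. Selection in the first round costs $O(n^2/N)=O(n)$. In a later round it costs
$$O(\alpha\,\mathbb EM_{\alpha/2})=O(\alpha K^2nr+\|C\|/r)$$
by (4.3). There are $O(\log n)$ rounds. Step 3 costs $O(\beta\|C\|\log n)$. Summing gives the claim. ∎

**Theorem 4.1.** *(Error-free detection) On every dataset satisfying (2.1), the algorithm terminates with probability one and reports exactly the near-duplicate pairs. If there are $m$ such pairs, its expected number of oracle calls is*
$$O(D^2n\log^3n+Dm\log n).$$

*Proof.* By Lemma 4.1 every $C_r$ is an $r$-sketch. Suppose an active $x$ knows $B(x,r/2)$ exactly, and let $y\in B(x,r)$. By (4.1),
$$|B(x,r/2)\cap C_r(y)|\ge r/2-r/8\ge r/4.$$
This intersection therefore contains some $w\in W$. Lemma 2.1 gives $\mathrm{rank}_w(y)<Kr$, so $y\in\Lambda(w)$. Thus $x$ computes $B(x,r)$ exactly. It stops only when its ball is $S$ or contains another point that is not its near-duplicate. In both cases it has found all its near-duplicates.

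We have $\|C_N\|=n^2\le2K^2nN$. Lemma 4.2(1) then gives $\mathbb E\|C_r\|\le2K^2nr$ for every $r$, by induction. By Lemma 4.2(2), all the sketches together cost $O(K^2n\log^3n)$ calls.

During listing, a sample $W$ fails with probability at most $n^2e^{-L/4}\le1/2$. The sets $\Lambda(w)$ therefore cost $O(L\,\mathbb E\|C_r\|/r)=O(K^2nL)$ expected calls per scale. Each active point costs $O(KLr)$. A point with $d$ near-duplicates is active at scale $r$ only if $r\le2(d+1)$. Summing over scales and points gives $O(KL(n+m))$. ∎

Running this algorithm in parallel with brute force matches Theorem 3.1 up to a factor $O(\log^3n)$.

### 4.4 Deterministic algorithms

**Theorem 4.2.** *(Deterministic detection) All $m$ near-duplicate pairs can be found deterministically in time*
$$O\big(\min\{D^3n\log n,\ Dn^{3/2}\}+D^2m\big).$$
*The term $D^2m$ can be dropped for deciding whether a pair exists. Consequently, that problem has deterministic complexity $o(n^2)$ if and only if $D=o(\sqrt n)$.*

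*Proof.* Let $r_0$ be a positive multiple of $K$, and put $r_j=K^jr_0$. We build an $r_j$-net for each $j$, from coarse to fine. Each level-$j$ center $p$ stores $B(p,r_{j+1})$, and each point remembers a level-$j$ center covering it. At the first level with $r_j\ge n$, a single center stores $S$.

A new level-$j$ center $p$ lies in $B(p',r_{j+1})$ for a level-$(j+1)$ center $p'$. By Lemma 2.1, $B(p,r_{j+1})$ lies in the ball stored by $p'$. So selection finds $B(p,r_{j+1})$ and $B(p,r_j)$ in time $O(\min\{n,K^2r_j\})$. By Lemma 2.2 there are at most $Kn/r_j$ centers. The level costs $O(\min\{Kn^2/r_j,\ K^3n\})$.

Each point $x$ now tests the balls stored by its centers at levels $j=0,1,\dots$ against the threshold. The level-$j$ ball contains $B(x,r_j)$. Hence $x$ may stop once it finds fewer than $r_j-1$ near-duplicates there, or has tested all of $S$. If $x$ has $d$ near-duplicates, this costs $O(Kr_0+K^2d)$.

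Taking $r_0=K$ gives the first bound. If $K\le\sqrt n$, taking $r_0=K\lceil\sqrt n/K\rceil$ gives the second; otherwise brute force does. For the decision problem, stop at the first pair found. Theorem 3.1 supplies the converse in the last statement. ∎

**Remark.** The barrier at $\sqrt n$ disappears if errors are allowed. Sample points at rate $\min\{1,3\ln n/r\}$ and compute the $Kr$-ball of each. Let every $x$ test the ball of its closest sample. With high probability the sample meets every $r$-ball, and Lemma 2.1 then shows that a near-duplicate is found if one exists. Taking $r=2+\lceil\sqrt{n\log n/D}\,\rceil$ gives $O(n^{3/2}\sqrt{D\log n})$ expected calls for $D\le n$.

## 5 The Visibility Graph

A *query* is an extension of the similarity function to a new point $q$ such that $S\cup\{q\}$ satisfies (2.1). A directed graph on $S$ is *navigable* if, for every query $q$, each vertex other than the nearest neighbor of $q$ has an out-neighbor closer to $q$. This is exactly the condition for greedy routing to succeed from every starting point.

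**Theorem 5.1.** *(Sparser visibility graphs) Every dataset satisfying (2.1) has a navigable graph with out-degrees $O(D^2\log D\log n)$, on which greedy routing takes at most $\lceil\log_2n\rceil$ moves.*

*Proof.* Ranks and balls refer to $S$, and $\mathrm{rank}'$ refers to $S\cup\{q\}$. On $S$ we have $\mathrm{rank}\le\mathrm{rank}'\le\mathrm{rank}+1$.

Fix $p\in S$ and a power of two $r<n$. We give $p$ a set of $O(K^2\log K)$ out-neighbors with the following property: if $r<\mathrm{rank}'_q(p)\le2r$, then one of them has $\mathrm{rank}'_q\le r$. Taking the union over $r$ proves the theorem.

For such $q$, every $y\in S$ with $\mathrm{rank}'_q(y)\le r$ lies in $B(p,2Kr)$, by (2.1). If $r<K$, link $p$ to this whole ball.

Otherwise put $s=\lfloor r/K\rfloor$ and $s'=\max\{1,\lfloor s/K\rfloor\}$, and take an $s'$-net. Call a center $z$ *eligible* if $B(z,s)\subseteq B(p,2Kr)$. By Lemma 2.2, eligible centers have disjoint balls of size $\Omega(r/K^3)$ inside $B(p,2Kr)$, so there are $O(K^4)$ of them. Each of their $s$-balls occupies at least a $1/(4K^2)$ fraction of $B(p,2Kr)$. A random sample of $O(K^2\log K)$ points therefore meets all these balls with positive probability. Link $p$ to such a sample.

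Let $z$ be a center covering the nearest neighbor of $q$. If $s'=1$, then $z$ is that neighbor. Otherwise $\mathrm{rank}'_q(z)\le D(1+s')\le s$. In both cases every $y\in B(z,s)$ has $\mathrm{rank}'_q(y)\le Ks\le r$. So $z$ is eligible, and $p$ has an out-neighbor in $B(z,s)$. ∎

For the lower bound we need an alphabet whose balls are hard to hit at many scales. Call $\ell$ a *middle scale* if it is a power of two in $[k^{1/3},k^{1/2}]$.

**Lemma 5.1.** *For all large $k$ there are symmetric weights $w(a,b)\in[1,k]$ on distinct $a,b\in\{1,\dots,k\}$ with the following properties, where $w(a,a)=0$.*

1. *For every $a$ and every $1\le t\le k$, between $t/2$ and $4t$ symbols $b$ have $w(a,b)\le t$.*
2. *For every $a$ and every middle scale $\ell$, at least $\ell/4$ symbols $b$ have $\ell/2<w(a,b)\le\ell$.*
3. *If $\ell$ is a middle scale and $|Y|\le k\ln k/(100\ell)$, then at least $\ell$ symbols $a$ have $w(a,y)>\ell$ for all $y\in Y$.*

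*Proof.* Put $w(a,b)=|a-b|$ if $|a-b|\le k^{1/4}$. Choose the other weights independently and uniformly in $(k^{1/4},k]$.

Property 1 is immediate for $t\le k^{1/4}$. For larger $t$ the expected count lies between $(1-o(1))t$ and $(2+o(1))t$. In Property 2 it is $(1/2-o(1))\ell$. Chernoff bounds give relative error at most $1/10$, except with probability $\exp(-\Omega(k^{1/4}))$. A union bound over $a$, $\ell$ and integer $t$ gives both properties with probability $1-o(1)$. Rounding handles the other values of $t$.

For Property 3, fix $Y$ and $\ell$. At least $k/2$ symbols $a$ have $|a-y|>k^{1/4}$ for all $y\in Y$. Each of them qualifies independently, with probability at least $(1-\ell/k)^{|Y|}\ge k^{-1/50}$. Fewer than $\ell$ qualify with probability $\exp(-\Omega(k^{49/50}))$. There are only $\exp(O(k^{2/3}\log^2k))$ choices of $Y$ and $\ell$. ∎

**Theorem 5.2.** *(Degree lower bound) Let $D$ be sufficiently large, $k=\lfloor D/64\rfloor$, $h\ge12$ and $n=k^h$. There is an $n$-point dataset satisfying (2.1) such that every vertex of every navigable graph has out-degree $\Omega(D^2\log D\log n)$.*

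*Proof.* We use the following criterion. Suppose a symmetric distance $d$ takes values in $[1,n]$ on distinct points and satisfies:

- **(a)** $d(x,y)\le2k\max\{d(x,z),d(z,y)\}$ for all $x,y,z$;
- **(b)** for $1\le t<n$, every point has between $t/4$ and $8t$ points within distance $t$, counting itself.

On at most $n+1$ points, (b) gives $d(x,y)/4\le\mathrm{rank}_x(y)\le8d(x,y)$. By (a), the disorder constant is then at most $64k\le D$.

**The dataset.** Let $S$ consist of the strings $x=(x_0,\dots,x_{h-1})$ over the alphabet of Lemma 5.1. If $i$ is the largest index at which $x$ and $y$ differ, put
$$d(x,y)=k^iw(x_i,y_i),\qquad\delta(x,y)=k^{i+1}.$$
Then $\delta$ is an ultrametric and $\delta/k\le d\le\delta$, which gives (a). By Property 1, for $1\le t<n$, each point has between $t/2$ and $4t$ points within distance $t$. So (b) holds too.

**Counting edges.** Fix a vertex $p$ of a navigable graph, and let $H\not\ni p$ be its set of out-neighbors. We may assume $|H|\le k^{h/2}/4$, since otherwise the bound holds.

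For $h/2\le i\le h-3$ and a middle scale $\ell$, consider the *shell* of all $x$ with
$$\delta(p,x)=k^{i+3},\qquad\ell/2<w(p_{i+2},x_{i+2})\le\ell.$$
There are $\Omega(h\log k)=\Omega(\log n)$ shells, and they are disjoint. By Property 2, each is a union of at least $k\ell/4$ *clusters*, where a cluster is obtained by fixing all coordinates above $i$.

We claim that each such cluster contains more than $k\ln k/(100\ell)$ points of $H$. Each shell then contains at least $k^2\ln k/400$ of them, and the theorem follows.

**A query that traps $p$.** Suppose a cluster $Q$ violates the claim. Apply Property 3 to the $i$-th symbols of the points in $H\cap Q$, obtaining symbols $a_1,\dots,a_\ell$. Put
$$U_j=\{y\in Q:y_i=a_j\},\qquad U=\bigcup_jU_j,\qquad s=k^i\ell=|U|,\qquad r=ks.$$
Every point of $U$ is at distance at least $s$ from every point of $H$. Choose $x\in U_1$, and note that $r\le d(x,p)\le kr$. Define $f(y)=d(q,y)$ by
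$$f(y)=\begin{cases}\max\{1,d(x,y)\}&y\in U_1,\\ jk^i&y\in U_j,\ j\ge2,\\ r&y=p,\\ \max\{2r,d(x,y)\}&y\in H,\\ \max\{s,d(x,y)\}&\text{otherwise.}\end{cases}$$
Then $p$ is closer to $q$ than all its out-neighbors, but $x$ is closer still. It remains to check that $q$ is a query.

*Condition (b).* Adding $q$ changes the count of any other point by at most one. For $t<s$, the first two lines of the definition give between $t/2$ and $4t$ points with $f\le t$. For $t\ge s$, this number is at least $t/2-|H|\ge t/4$ and at most $4t+s+1$. Counting $q$ itself keeps both upper bounds below $8t$.

*Condition (a).* For distinct $y,z\in S$ we need
$$d(y,z)\le2k\max\{f(y),f(z)\},\qquad f(y)\le2k\max\{f(z),d(z,y)\}.\tag{5.1}$$
The definition gives $\delta(x,y)\le kf(y)$ for $y\ne p$. It also gives $f(y)\le\delta(x,y)$ for $y\notin H\cup\{x\}$.

If $y,z\ne p$, the first inequality in (5.1) follows because $\delta$ is an ultrametric. Let $y=p$. If $\delta(x,z)\le k^{i+2}$, then $d(p,z)=d(p,x)\le kf(p)$. Otherwise $d(p,z)\le\delta(x,z)\le kf(z)$.

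The second inequality is trivial for $y=x$. For other $y$, put $t=\max\{f(z),d(z,y)\}$.

If $z\ne p$, then $\delta(x,y)\le\max\{\delta(x,z),\delta(z,y)\}\le kt$. This settles $y\notin H$. For $y\in H$ we also need $t\ge s$. That holds because $f(z)<s$ forces $z\in U$, and then $d(z,y)\ge s$.

If $z=p$, then $t\ge r$, and $f(y)\le\max\{2r,d(x,y)\}$. When $\delta(p,y)\le k^{i+2}$, we have $d(x,y)=d(x,p)\le kr$. Otherwise $d(x,y)\le\delta(p,y)\le kt$.

So $q$ is a query, which contradicts navigability. This proves the claim and the theorem. ∎

## 6 Directions for Further Work

The main remaining gap concerns deterministic near-duplicate detection, where the exponent of $D$ lies between 2 and 3. Theorem 4.1 limits how the lower bound could be raised. Every dataset without near-duplicates has a certificate of that fact consisting of $O(D^2n\log^3n)$ oracle answers. A larger exponent would therefore have to come from the difficulty of finding such a certificate.

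The only superpolynomial step in our error-free algorithm is the check of property $(*)$. Can the sets $T(u)$ be constructed explicitly, and can the sketches be stored compactly enough to give near-linear running time?

Finally, Theorem 5.2 chooses its query after seeing the graph. What is the optimal degree, as a function of $D$ and $n$, when greedy routing only has to reach points of the dataset?
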